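# Asymptotically Efficient Private Double Spectrum Auctions: A Dichotomy for Growth-Bounded Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a double spectrum auction can approach the optimal social welfare as the number of traded channels grows. We consider unit-demand buyers with bids in $[0,1]$, single-channel sellers, interchangeable channels, and a public conflict graph from a hereditary growth-bounded class. The answer depends on one family of powers of cycles, which we call rings. If the class contains arbitrarily wide rings of some fixed length, then truthful, individually rational, budget-balanced mechanisms lose a constant fraction of the welfare, even without privacy. So do jointly differentially private algorithms, even without incentives. For every other such class, one polynomial-time mechanism is $(\epsilon,\delta)$-jointly private, universally truthful, and ex post individually rational and budget balanced. Suppose that there are $n$ bidders and the optimum trades $k^*\ge C(\epsilon^{-1}\ln n+\epsilon^{-2}\ln(2/\delta))$ channels. Then its expected loss is at most $\gamma$ times the number of buyers that $k^*$ channels can serve. Here $\gamma>0$ is arbitrary, and $C$ depends only on $\gamma$ and the class.

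## I. Introduction

In a double spectrum auction, primary users lease idle channels to secondary users, and buyers who do not interfere may share a channel. The auction should allocate spectrum efficiently, elicit true bids, run no deficit, and keep each bid from being inferred from the outcome. Without reuse and privacy, McAfee's auction [1] does all of this at the cost of one trade, which is negligible in a thick market.

With reuse, the usual approach follows TRUST [2]: buyers are grouped before the bids are read, and each group bids as one buyer. Chen, Ni, Zhong, Zhang and Cui [3] added differential privacy to this design. Their mechanism, DDSM, draws two clearing prices with the exponential mechanism. Its analysis covers the privacy of those prices, approximate truthfulness, and welfare relative to the best price pair for the fixed groups. This leaves the underlying question open: *can a private, truthful double spectrum auction approach the true optimum?*

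The answer depends on the interference pattern. Place $2t$ buyers evenly on a circle whose diameter barely exceeds the interference distance. Then only antipodal buyers can share a channel. If a channel costs more than one buyer can pay, each buyer depends on a single partner, however large $t$ is. She can free-ride on that partner, and her allocation reveals the partner's bid. The same happens on longer circles, where the buyers form rigid teams of $d$. We call these graphs *rings* of length $d$ and width $t$. We show that among growth-bounded graphs, a standard model of wireless networks, they are the only obstruction.

Our results assume unit demand and supply, bounded bids, a public conflict graph, and channel labels that do not identify sellers.

- For every hereditary, growth-bounded, ring-free class we give the Banded Posted-price Auction (BPA). It is jointly private, including channel assignments and payments. It is exactly truthful, individually rational and budget balanced. For fixed $\epsilon$, it approaches the true optimum once the optimum trades a large enough multiple of $\log(n/\delta)$ channels (Theorems 1–3).
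- On rings, the economic requirements alone force a constant loss, and so does privacy alone. Hence the two permit asymptotic efficiency on exactly the same hereditary growth-bounded classes (Theorems 4 and 5).
- The disk model used in [3] is on the negative side. It moves to the positive side if we compare with an optimum that keeps an arbitrarily small guard distance (Corollary 1).

The constants, including the exponent of the running time, come from Ramsey's theorem and are very large. We make no claim of practicality.

Section II reviews earlier work and Section III gives the model. Section IV presents and analyzes BPA. Section V proves the lower bounds and the dichotomy. Section VI treats geometric models, and Section VII concludes.

## II. Related Work

**Truthful spectrum auctions.** TRUST [2], District [4] and the design of Dong et al. [5] are truthful double auctions with reuse. Hoefer, Kesselheim and Vöcking [6] give one-sided auctions whose approximation factors depend on the inductive independence number. We know of no earlier characterization of the conflict graphs that allow asymptotic efficiency, with or without privacy.

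**Asymptotically efficient double auctions.** We adapt McAfee's trade reduction [1]. We also learn prices from a random sample of bidders, as is done in [7] and, for double auctions without reuse, in [8]. Our incentive lower bound is an information-rent argument in the tradition of Myerson and Satterthwaite [9].

**Privacy-preserving auctions.** The exponential mechanism is due to McSherry and Talwar [10], and joint privacy to Kearns et al. [11]. Hsu et al. [12], [13] compute jointly private allocations by posting private prices. The method of [13] is approximately truthful, and its error grows with the number of coupling constraints. Diana et al. [14] give jointly private, approximately truthful call auctions without reuse, and note that DDSM does not protect allocations. We use their idea of breaking ties by index thresholds. We keep DDSM's two-stage selection, in which the first stage maximizes over the choices of the second.

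**Graph-theoretic tools.** Growth-bounded graphs are studied in [15]. Our clustering is the random partition of [16]. Partitioning a graph of bounded VC-dimension by adjacency to a few vertices is a known route to regularity lemmas [17]. The effect of added edges on the chromatic number was studied for random graphs in [18].

## III. Technical Preliminaries

### A. Problem Model

There are $M$ sellers, $N$ buyers and a trusted auctioneer. Let $n=M+N$. Seller $m$ owns one channel and quotes $q_m\ge0$. Buyer $i$ wants one channel and bids $b_i\in[0,1]$. Utilities are quasi-linear. The conflict graph $G$ on the buyers is public.

An outcome consists of a set $T$ of sellers, a set $S$ of buyers, a proper coloring of $G[S]$ with labels in $\{1,\dots,|T|\}$, and payments. A buyer sees her label but not the seller behind it. Seller privacy needs such a convention, since receiving a named seller's channel reveals that this seller won.

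As in [3], the social welfare is $W=b(S)-q(T)$, where $b(S)$ and $q(T)$ denote sums. Let $\mathrm{OPT}$ be its maximum over all outcomes. Let $(S^*,T^*)$ be optimal with $k^*=|T^*|$ as small as possible. Let $a^*$ be the largest number of buyers that $k^*$ channels can serve. Then $k^*\le a^*$ and $\mathrm{OPT}\le a^*$.

We measure the *loss* $\mathrm{OPT}-\mathbb E[W]$ against $a^*$. If all bids are at least $b_{\min}>0$, as in [3], then $a^*\le b(S^*)/b_{\min}$.

### B. Related Solution Concepts

**Definition 1.** A mechanism is *universally truthful* if truthful reporting is dominant for every fixing of its coins. It is *individually rational* if truthful bidders have nonnegative utility. It is *budget balanced* if buyers pay at least what sellers receive. The last two properties hold *ex post* if they hold for all coins. The weaker versions of all three *in expectation* average over the coins.

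**Definition 2 ([11]).** A mechanism is *$(\epsilon,\delta)$-jointly private* if the following holds. For any two profiles differing in one bidder's report, and any event $\mathcal E$ about the outcomes of all other bidders, the two probabilities satisfy $\Pr[\mathcal E]\le e^\epsilon\Pr'[\mathcal E]+\delta$.

**Definition 3.** For $d\ge2$, the graph $\mathrm{Ring}(d,t)$ has vertices $(r,a)$ with $r\in\mathbb Z_d$ and $1\le a\le t$. Its edges join $(r,a)$ to $(r,a')$ for $a'\ne a$, and to $(r+1,a')$ for $a'<a$.

Equivalently, put $(r,a)$ at position $rt+a$ on a cycle of length $dt$, and join vertices at distance less than $t$. A ring contains all narrower rings of the same length as induced subgraphs.

**Definition 4.** A graph class $\mathcal G$ is

- *hereditary* if it is closed under taking induced subgraphs;
- *growth-bounded* if independent sets in balls of radius $\rho$ have size at most $g(\rho)$, for a function $g$ with $\ln g(\rho)=o(\rho)$;
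- *ring-free* if for each $d\ge2$ some $\mathrm{Ring}(d,t)$ is not in $\mathcal G$.

Privacy parameters add under adaptive composition [19]. We also use two standard tools.

**Lemma 1 (Exponential mechanism [10], [19]).** Let $F$ be a score of sensitivity $\Delta$ on a finite range $\mathcal R$. Sampling with probability proportional to $\exp(\epsilon F/2\Delta)$ is $\epsilon$-differentially private. With probability at least $1-\beta$, the sampled score is within $(2\Delta/\epsilon)\ln(|\mathcal R|/\beta)$ of the maximum.

Put $z_0=2+(6/\epsilon)\ln(3/\delta)$. The procedure $\mathrm{Test}(x)$ draws $\zeta\in[0,z_0]$ with the truncated Laplace density proportional to $e^{-\epsilon|\zeta-z_0/2|/3}$. It passes if $x\ge\zeta$.

**Lemma 2.** $\mathrm{Test}(x)$ always fails if $x<0$ and always passes if $x\ge z_0$. It is $(\epsilon/3,\delta/3)$-differentially private for inputs differing by at most 1.

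*Proof.* A shift by at most 1 changes the density by a factor of at most $e^{\epsilon/3}$ on the common support. The remaining mass is at most $\Pr[\zeta\le1]\le e^{-\epsilon(z_0/2-1)/3}=\delta/3$. ∎

## IV. Our Mechanism: BPA

Throughout this section, $\mathcal G$ is hereditary, growth-bounded and ring-free, $G\in\mathcal G$, and $\gamma,\epsilon,\delta\in(0,1]$.

### A. Design Rationale

The first difficulty is that an efficient grouping depends on the bids, while an arbitrary coloring has too much detail to be selected privately. Without rings, a coloring tolerates a few extra edges. This lets us replace it in each neighborhood by a *plan* of $O(\log n)$ bits, which sends types of buyers to bands of channels.

The second difficulty is to pay the sellers. We show that suitable posted prices exist by reducing trade by the same proportion in every type.

The third is that a buyer can make a neighbor lose a channel. We hide this by also blanking a few channels at random.

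### B. Design Detail

**(1) Buyer Cluster Formation**

Fix a maximal independent set $I$ of $G$, order it randomly, and draw $\rho$ uniformly from $\{2,\dots,\rho_0+1\}$. Assign each buyer to the first vertex of $I$ within distance $\rho$. Keep her only if all her neighbors are assigned to the same vertex. The kept buyers assigned to one vertex form a *cluster*.

No edge joins two clusters, and each cluster has independence number at most $D=\max\{2,g(\rho_0+1)\}$. Fix a buyer, and let $n_s$ count the vertices of $I$ within distance $s$ of her, so that $n_1\ge1$. She is kept if the first vertex within distance $\rho+1$ lies within distance $\rho-1$. She is therefore discarded with probability at most

$$\frac1{\rho_0}\sum_{\rho=2}^{\rho_0+1}\ln\frac{n_{\rho+1}}{n_{\rho-1}}\le\frac{2\ln g(\rho_0+2)}{\rho_0}.$$

We choose $\rho_0$ to make this at most $\gamma/4$.

*Constants.* Fix $t$ such that $\mathrm{Ring}(d,t)\notin\mathcal G$ for $2\le d\le D$. Choose $\tau$ sufficiently small in terms of $\gamma$ and $D$, with $1/\tau$ an integer, and put $\eta=\tau^5$. Take $L$ and $B$ from Lemma 6 below. Constants in $O(\cdot)$ depend only on $D$. Constants in $O'(\cdot)$ may also depend on $t,\tau,L,B$. Finally, for a sufficiently large $C_0$, set

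$$K_0=C_0\big(\epsilon^{-1}\ln n+\epsilon^{-2}\ln(2/\delta)\big).$$

Round bids down and quotations up to multiples of $\nu=\tau/n$. All prices will be multiples of $\nu$, so rounding changes no decision to accept a price. It lowers the welfare of any outcome by an amount in $[0,\tau]$.

Summing over clusters $H$, define

$$A(K)=K+\sum_H\min\{|H|,K\}.$$

Then $A(K)$ is nondecreasing and $A(K)/K$ is nonincreasing. A $K$-colorable set of clustered buyers has at most $DA(K)$ members. Given $K$, call $H$ *large* if $|H|>K$ and *small* otherwise. There are fewer than $A(K)/K$ large clusters.

**(2) Double-sided Plan Selection**

The number $K$ of channels to be used is a multiple of $B$ in $[K_0,M]$. If there is no such multiple, nothing is traded. The $K$ channels are split into $B$ *bands* of width $w=K/B$. In each large cluster, each band has $D$ *lanes*. Buyers in one lane will receive distinct channels of its band.

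A *local plan* for a large cluster names at most $L$ cut points in the index order and at most $L$ *landmark* buyers of the cluster. Two buyers have the same *type* if no cut point separates them and their closed neighborhoods contain the same landmarks. The local plan gives each type either no offer, or a lane and a price in $[\tau,2]$. There are $n^{O'(1)}$ local plans. A *plan* $\pi$ consists of one local plan for each large cluster. Every buyer in a small cluster is offered the price $\tau$.

A *seller offer* $s=(p,m_0)$, with $0\le p\le3DA(K)/K$, offers $p$ to sellers of index at most $m_0$ and $p-\nu$ to the others.

A buyer *accepts* if her bid is at least her price. A seller accepts if his quotation is at most his price. We use the following statistics.

- $V_H$ and $R_H$ are the total bid and total price of the accepting buyers in a large cluster $H$. The totals over all small clusters are $V_0$ and $R_0$.
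- The *load* of a lane is its number of accepting buyers.
- $\Gamma_H$ counts the edges between accepting buyers of $H$ in different lanes of the same band.
- $\Sigma$, $Q$ and $P$ are the number, total quotation and total price of the accepting sellers.

Put each bidder into a *sample* independently with probability $\eta$. Sampled bidders do not trade. A hat denotes a statistic computed on the sample and divided by $\eta$, or by $\eta^2$ in the case of $\Gamma_H$. Let $\varphi_H$ be

$$\min\Big\{\frac{(1-3\eta)w-\max\widehat{\mathrm{load}}}{\eta w},\ 3-\frac{\hat\Gamma_H}{\eta Kw}\Big\}$$

clipped to $[0,1]$, where the maximum is over the lanes of $H$. Summing over large clusters, put

$$\tilde V=\hat V_0+\sum_H\lfloor\varphi_H\hat V_H\rfloor,\qquad \tilde R=\hat R_0+\sum_H\lfloor\varphi_H\hat R_H\rfloor.$$

For integer targets $V^\circ,R^\circ\in[0,DA(K)]$, define

$$F_2(\pi)=\min\{\tilde V-V^\circ,\ \tilde R-R^\circ\},$$

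$$F_1=\min\Big\{V^\circ-\hat Q,\ \frac{\max_\pi F_2(\pi)}{\eta^2},\ \frac{R^\circ-\hat P-\tau^3A(K)}{\eta^2},\ \frac{A(K)\,(\hat\Sigma-(1+2\eta)K)}{\eta^2K}\Big\}-\tau A(K).$$

Select $(K,s,V^\circ,R^\circ)$ by the exponential mechanism with score $F_1$. Then select $\pi$ with score $F_2$. Each selection has privacy budget $\epsilon/2$ and uses the sensitivity bound of Lemma 3.

This takes time $n^{O'(1)}$, assuming exact real arithmetic and sampling. Indeed, $F_2$ depends on $\pi$ only through two polynomially bounded integer sums over clusters. Dynamic programming counts the plans with each pair of sums and samples among them.

**(3) Auction Outcome Release**

Only bidders outside the sample take part in this step, and loads count only them.

1. Open each large cluster for which $\mathrm{Test}((1-\eta)w-\max\mathrm{load})$ passes.
2. In each lane of an open cluster, independently give the accepting buyers uniformly random distinct channels of its band.
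3. In each open cluster, blank each channel independently with probability $\eta$. Also blank each channel held by two adjacent buyers. Holders of the remaining channels are *tentative winners*.
4. In each small cluster, the $j$-th buyer is a tentative winner of channel $j$ if she accepts.
5. Let $\Sigma'$ be the number of accepting sellers and $P'$ their total price. Let $R'$ be the total price of the tentative winners. Run $\mathrm{Test}(\Sigma'-K)$ and $\mathrm{Test}\big((R'-P')K/(3DA(K))\big)$.
6. If both pass, all accepting sellers and tentative winners trade at their prices. Otherwise nobody trades.

### C. Analysis

**Lemma 3.** $F_2$ has sensitivity $O'(1)$, and $F_1$ has sensitivity $O'(A(K_0)/K_0)$.

*Proof.* A bid in a small cluster changes $\tilde V$ and $\tilde R$ by at most $1/\eta$. Now change a sampled bid in a large cluster $H$. If $\varphi_H=0$ in both profiles, nothing changes. Otherwise all estimated loads are at most $w+1/\eta\le2w$ in both profiles. Then $\hat V_H,\hat R_H\le2DK$, and each changes by at most $1/\eta$. Also $\hat\Gamma_H$ changes by at most $2Dw/\eta$. So $\varphi_H$ changes by $O'(1/K)$, and $\tilde V,\tilde R$ change by $O'(1)$.

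A quotation does not affect $F_2$. It changes $\hat\Sigma$ by at most $1/\eta$, and $\hat P,\hat Q$ by $O'(A(K)/K)$. Finally, $1\le A(K)/K\le A(K_0)/K_0$. ∎

**Theorem 1.** BPA is $(\epsilon,\delta)$-jointly private.

*Proof.* Condition on the clusters and the sample. A sampled bidder affects only the two exponential mechanisms, so Lemma 1 applies. Any other bidder affects only Step (3), through the decision to accept.

A seller affects only the two final tests, each by at most 1. A buyer $i$ affects at most three things: her cluster's test, the tentative outcomes of the others, and the budget test. Given those tentative outcomes, the input of the budget test lies in a fixed interval of length at most 1. By Lemma 2 and composition, it remains to show that in an open cluster the others' tentative outcomes are $(\epsilon/3,\delta/3)$-private.

The channels drawn for the others have the same law whether or not $i$ accepts, so condition on them. Let $J$ be the set of channels of her band that the others in her lane leave free. Since the cluster is open, $|J|\ge\eta w$. Let $J'\subseteq J$ consist of those held by a neighbor of $i$.

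If $i$ declines, the others' outcomes are a function of the vector $e$ of blanking coins. If she accepts, they are the same function of a modified vector, obtained by choosing $h\in J$ uniformly and setting $e_h=1$ if $h\in J'$. The likelihood ratio of the modified law to the original one is

$$\Lambda(e)=1+\frac1{|J|}\sum_{h\in J'}\Big(\frac{e_h}\eta-1\Big)\le\frac1\eta .$$

By Hoeffding's inequality, the event $|\Lambda-1|>\epsilon/6$ has probability at most $2\exp(-\epsilon^2\eta^3w/18)$ under the original law. Under the modified law its probability is at most $1/\eta$ times this. Both bounds are at most $\delta/3$ because $K\ge K_0$. Outside this event, $e^{-\epsilon/3}\le\Lambda\le e^{\epsilon/3}$. ∎

**Theorem 2.** BPA always returns a feasible outcome. It is universally truthful, ex post individually rational and ex post budget balanced. In particular, $W\ge0$ always.

*Proof.* Adjacent winners lie in one cluster, where they have different channels. The final tests ensure $\Sigma'\ge K$ and $R'\ge P'$ whenever there is trade.

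Fix all coins. A sampled bidder has utility zero. Any other bidder cannot affect her price, and her report matters only through whether she accepts. Declining gives utility zero. Accepting gives either zero or a trade at that price. So truthful reporting is optimal and gives nonnegative utility. Finally, $W$ is the sum of the utilities and the auctioneer's surplus. ∎

**Theorem 3.** There is $C=C(\mathcal G,\gamma)$ such that, if $k^*\ge C(\epsilon^{-1}\ln n+\epsilon^{-2}\ln(2/\delta))$, then BPA achieves

$$\mathbb E[W]\ge\mathrm{OPT}-\gamma a^*.$$

The proof takes the rest of this section. Lemmas 4–6 show that local plans can imitate any coloring. Lemmas 7–9 show that BPA finds and carries out a good plan.

**Lemma 4 (Robust coloring).** There is $\theta=\theta(D,t,\eta)>0$ with the following property. Let $S$ be a $k$-colorable subset of a cluster, with $k\ge1/\theta$. Add any set $E^+$ of at most $\theta k^2$ edges to $G[S]$. Then the resulting graph is $k$-colorable after deleting at most $\eta k$ vertices.

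*Proof.* Fix a $k$-coloring. Order its nonempty classes, and order the vertices within each class. Choose an integer $m\ge\max\{t,D+1,2D^2/\eta\}$.

By Ramsey's theorem there is $m'$ such that any $m'$ classes contain a *block*. This means $m$ classes $\{x_{a,1},\dots,x_{a,s}\}$, $1\le a\le m$, of a common size $s\le D$, such that for $a'<a$ the adjacency of $x_{a,r}$ and $x_{a',r'}$ depends only on $(r,r')$.

Suppose $u\ge\eta k/(2D)$ classes remain. Join two of them if an edge of $E^+$ runs between them. By Turán's theorem, this auxiliary graph has an independent set of size at least

$$\frac{u^2}{u+2\theta k^2}\ge\frac{\eta^2}{12D^2\theta}.$$

For small $\theta$ this is at least $m'$. So we can repeatedly remove a block with no edge of $E^+$ between different classes, until fewer than $\eta k/(2D)$ classes remain. Delete the vertices of these last classes. There are at most $\eta k/2$ of them.

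Consider one block. Each column $\{x_{a,r}:1\le a\le m\}$ is a clique or an independent set. Since $m>D$, it is a clique. For $r\neq r'$, draw an arc $r\to r'$ if $x_{a,r}$ is adjacent to $x_{a',r'}$ for $a'<a$.

This digraph is acyclic. Otherwise, take a shortest directed cycle, of length $d$ with $2\le d\le D$. There are no further arcs among its vertices, and vertices in one class are nonadjacent. So its columns induce $\mathrm{Ring}(d,m)$ in $G$, which is excluded.

Renumber the columns so that all arcs go from smaller to larger indices. For $r<r'$ and $a<a'$, the vertices $x_{a,r}$ and $x_{a',r'}$ are nonadjacent, since there is no arc $r'\to r$. Hence the diagonals

$$\{x_{a+1,1},x_{a+2,2},\dots,x_{a+s,s}\},\qquad 0\le a\le m-s,$$

are independent in $G$. Each takes its vertices from distinct classes, so it contains no edge of $E^+$ either. The diagonals use at most $m$ colors and miss $s(s-1)\le D^2$ vertices of the block. Over all blocks they miss at most $D^2k/m\le\eta k/2$ vertices. ∎

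Write $\mathcal N[x]$ for the closed neighborhood of $x$.

**Lemma 5 (Landmarks).** For every $\xi>0$ there is $\ell=\ell(D,t,\xi)$ with the following property. Every subset $Y$ of a cluster $H$ contains a set $Z$ with $|Z|\le\ell$ such that, for all $x,x'\in H$,

$$\mathcal N[x]\cap Z=\mathcal N[x']\cap Z\ \Longrightarrow\ |(\mathcal N[x]\triangle\mathcal N[x'])\cap Y|\le\xi|Y|.$$

*Proof.* Suppose the closed neighborhoods in $H$ shatter a sufficiently large set. By Ramsey's theorem they shatter a large clique $U$. For each $u\in U$, pick $v_u\in H$ with $\mathcal N[v_u]\cap U=U\setminus\{u\}$. These vertices are distinct and lie outside $U$. By Ramsey's theorem again, $t$ of them form a clique. Together with their partners in $U$, they induce $\mathrm{Ring}(2,t)$, a contradiction.

So the neighborhoods have VC-dimension bounded in terms of $D$ and $t$. By the Sauer–Shelah lemma, so do their symmetric differences. The net theorem [20] gives a set $Z\subseteq Y$, of size bounded in terms of this dimension and $\xi$, that meets every such difference containing more than $\xi|Y|$ points of $Y$. ∎

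**Lemma 6 (Plans imitate colorings).** There are $L$ and $B$, depending only on $D,t,\eta$, such that the following holds for all $k$ sufficiently large in terms of $D,t,\eta$. Let $K\in[k/2,k]$ be a multiple of $B$, and put $\lambda=k/K-1$. Let $S$ be a $k$-colorable subset of a large cluster $H$, with all bids at least $\tau$. Then some local plan has all loads at most $(1-5\eta)w$, has $\Gamma_H\le\eta Kw$, and satisfies

$$\sum_{i\in X}\big[(b_i-\tau)+\lambda(y_i-\tau)\big]\ge\sum_{i\in S}(b_i-\tau)-O(\eta)K. \tag{1}$$

Here $X$ is its set of accepting buyers and $y_i$ is the price offered to $i$.

*Proof.* Note that $|S|\le Dk$. Put $\eta'=\eta/(2D^2)$, and choose $\xi>0$ with $D\xi(1+2/\eta')\le\theta$. Rank buyers by decreasing bid, breaking ties in favor of the smaller index.

*Cells.* A posted price attracts the top-ranked buyers, who need not belong to $S$. So we first replace $S$ by a set $S'$ of such buyers. Cut the index order into at most $2D/\xi+1$ intervals, each containing at most $\xi k$ members of $S$. Start with $S'=\emptyset$ and process the intervals in order.

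For the current interval, apply Lemma 5 to $Y=S\cup S'$ with parameter $\xi/(2D)$. Split the buyers of $H$ in the interval into *cells* according to $\mathcal N[x]\cap Z$. Two buyers in one cell have neighborhoods that differ on at most $\xi k$ members of $Y$. For each cell $c$, let $s_c=|S\cap c|$, and add the set $S'_c$ of its top $s_c$ buyers to $S'$. The total number of cells is at most a constant $L_0$. Cells with $s_c=0$ receive no offer and are ignored below.

Call cells $c,c'$ *compatible* if they lie in different intervals and at most $\eta's_cs_{c'}$ edges join $S'_c$ to $S'_{c'}$. Let $E^+$ consist of the nonadjacent pairs of $S$ whose cells are not compatible. We claim that $|E^+|\le\theta k^2$.

At most $D\xi k^2$ pairs of $S$ lie within an interval. To count the others, map each $x\in S\cap c$ independently to a uniform $x'\in S'_c$. Suppose $x$ lies in an earlier interval than $z$, the pair $xz$ is not an edge, and $x'z'$ is an edge. Then

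$$z\in\mathcal N[x]\triangle\mathcal N[x']\quad\text{or}\quad x'\in\mathcal N[z]\triangle\mathcal N[z'].$$

For each $x$, the first case holds for at most $\xi k$ choices of $z$. For fixed $z$ and $z'$, the second difference contains at most $\xi k$ members of $S'$ from earlier intervals. Each of them is the image of one $x$ in expectation. So the expected number of such pairs is at most $2D\xi k^2$. Each pair of $E^+$ that spans two intervals is counted with probability greater than $\eta'$. The claim follows.

*Bands.* Apply Lemma 4. All but $\eta k$ members of $S$ fall into at most $k$ color classes, each with at most $D$ members lying in distinct, pairwise compatible cells. Call this set of cells the *pattern* of the class. There are at most $L_0^D$ nonempty patterns.

Give a pattern that occurs $\mu$ times $\lfloor\mu B/k\rfloor$ bands. This uses at most $B$ bands. In each of them, reserve one lane for each cell of the pattern. Cell $c$ then has $l_c\le n_c:=\lceil s_cB/k\rceil$ lanes. For large $B$,

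$$\sum_c(n_c-l_c)\le L_0+\eta B+DL_0^D\le2\eta B. \tag{2}$$

*Trade reduction.* Put $\alpha=(1-6\eta)K/k$. Let $X_c$ be the top $\lfloor\alpha s_c\rfloor$ buyers of $c$. Cut $X_c$ in index order into $n_c$ nearly equal pieces. Each has size at most $\alpha k/B+1\le(1-5\eta)w$.

Independently for each cell, give its $l_c$ lanes uniformly random distinct pieces. A member of $X_c$ lands in a given lane of $c$ with probability $1/n_c\le k/(Bs_c)$. By compatibility, the expected number of edges between two lanes of one band is at most $\eta'(k/B)^2\le4\eta'w^2$. The expected total is at most $2D^2\eta'Bw^2=\eta Kw$. Fix an assignment that meets this bound. By (2), the unassigned pieces contain at most $2\eta K$ buyers.

*Prices.* If $X_c$ is empty, make no offer in $c$. Otherwise let $i_c$ be its lowest-ranked member and $y_c\ge\tau$ her bid. Offer $y_c$ to the buyers of $c$ with index at most $i_c$, and $y_c+\nu$ to the rest. Exactly the members of $X_c$ accept. Then withdraw the offers on the index ranges of the unassigned pieces. This uses a bounded number of landmarks and cut points, and that bound defines $L$.

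If $X_c$ is empty, then $s_c\le3$. Otherwise

$$\sum_{i\in S\cap c}(b_i-\tau)\le\sum_{i\in S'_c}(b_i-\tau)\le\sum_{i\in X_c}(b_i-\tau)+(s_c-|X_c|)(y_c-\tau).$$

Moreover, $s_c-|X_c|\le(1/\alpha-1)|X_c|+3$ and $1/\alpha-1=\lambda+O(\eta)$. Summing over the cells and removing the unassigned pieces gives (1). ∎

Call the sample *accurate* if the following hold for every $K$, local plan and seller offer.

- Each $x$ among the loads, $V_H,R_H,V_0,R_0$ and $\Sigma$ satisfies $|\hat x-x|\le\eta^2\max\{x,w\}$.
- Each $x\in\{P,Q\}$ satisfies $|\hat x-x|\le\eta^2\max\{x,3DA(K)\}$.
- If all loads in $H$ are at most $w$, then $|\hat\Gamma_H-\Gamma_H|\le\eta Kw$.

**Lemma 7.** (a) The sample is accurate with probability at least $1-\tau$.

(b) Suppose all loads in $H$ are at most $w$. Apply the channel assignment and blanking of Step (3) to any set of its accepting buyers. In expectation, at most $\eta DK+D\Gamma_H/w$ of them lose their channel.

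*Proof.* (a) By Bernstein's inequality, each condition of the first two kinds fails with probability at most $2\exp(-\eta^5w/3)$. In the third kind, $\hat\Gamma_H$ has mean $\Gamma_H$. It depends on at most $DK$ sampling decisions, each of which changes it by at most $Dw/\eta^2$. McDiarmid's inequality bounds the failure probability by $2\exp(-2\eta^6K/D^3)$. There are $n^{O'(1)}$ conditions and $K\ge C_0\ln n$, so a union bound suffices.

(b) There are at most $DK$ accepting buyers. The ends of an edge counted by $\Gamma_H$ draw the same channel with probability $1/w$. A channel has at most $D$ holders. ∎

From now on take $C=2C_0/\tau^3$, so that $\tau^3k^*\ge2K_0$. Put $A^*=A(k^*)$. Serving $\min\{|H|,k^*\}$ buyers in every cluster is feasible, so $A^*\le2a^*$. Let $S_0$ be the clustered part of $S^*$, and let $W_0=b(S_0)-q(T^*)$, computed before rounding.

**Lemma 8 (A good choice exists).** There is $c_1=O(1)$ with the following property. If the sample is accurate, $b(S_0)\ge b(S^*)/2$ before rounding, and $W_0\ge c_1\tau A^*$, then $\max F_1\ge W_0-c_1\tau A^*$.

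*Proof.* Let $f(k)$ be the maximum of $\sum_{i\in S}(b_i-\tau)$ over $k$-colorable sets $S$ of clustered buyers. Let $Q_k$ be the sum of the $k$ lowest quotations. Choose an integer $k\in[\tau^3k^*,k^*]$ that maximizes $f(k)-Q_k$. Comparison with $k^*$ gives

$$f(k)-Q_k\ge W_0-O(\tau)A^*. \tag{3}$$

Put $k'=\lceil(1-\tau)k\rceil$, and let $K$ be the largest multiple of $B$ not exceeding $(1-3\eta)k'$. Then $K\ge k/2\ge K_0$ and $k'-K=O(\eta)K$. Also $\lambda=k/K-1$ lies in $[\tau,2\tau]$. Write $A=A(K)\le A^*$.

*Sellers.* Let $p$ be the $k'$-th lowest quotation. Every color class of $S^*$ is worth at least the highest quotation in $T^*$, since otherwise we could drop that class and that seller. Hence

$$p\le b(S^*)/k^*+\nu\le3DA^*/k^*\le3DA/K.$$

So there is a seller offer that exactly $k'$ cheapest sellers accept. It has $Q=Q_{k'}$ and $P\le k'p$.

*Buyers.* Take a set that attains $f(k)$, with all bids at least $\tau$. Apply Lemma 6 to its part in each large cluster. In small clusters all its members accept. Let $X$ be the set of all accepting buyers, so that $|X|\le DA$. Let $V$ and $R$ be their total bid and total price. Put $U=V-\tau|X|$ and $Y=R-\tau|X|$, so that $0\le Y\le U\le DA$. Summing (1) gives

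$$U+\lambda Y\ge f(k)-O(\eta)A. \tag{4}$$

By (3) and (4),

$$V-Q\ge W_0-O(\tau)A^*. \tag{5}$$

If $c_1$ is large enough, it follows that $|X|\ge V\ge\tau A^*$.

*Budget.* We claim that $Y\ge P-O(\tau^3)A^*$. If $k'<\tau^3k^*$, this holds because $P\le k'p\le3D\tau^3A^*$.

Otherwise, the choice of $k$ gives $f(k)-f(k')\ge Q_k-Q_{k'}\ge(k-k')p$. By Lemma 7(b), all but $O(\eta)A$ members of $X$ can be colored with $K\le k'$ colors. So $U\le f(k')+O(\eta)A$. Now (4) yields

$$\lambda Y\ge(k-k')p-O(\eta)A\ge\lambda Kp-O(\eta)A.$$

Dividing by $\lambda\ge\tau$ gives $Y\ge P-O(\tau^4)A$, which proves the claim. In both cases,

$$R-P=\tau|X|+Y-P\ge\tau^2A^*-O(\tau^3)A^*. \tag{6}$$

*Score.* Accuracy gives $\varphi_H=1$ in every large cluster. It also places $\tilde V,\tilde R,\hat P,\hat Q$ within $\eta A$ of $V,R,P,Q$. Take $V^\circ=\lfloor\tilde V-\eta A\rfloor$ and $R^\circ=\lfloor\tilde R-\eta A\rfloor$. By (6) and $R\le V\le DA$, both lie in $[0,DA]$. We have

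$$\max_\pi F_2\ge\eta A,\qquad R^\circ-\hat P-\tau^3A\ge\tau^2A/2,\qquad \hat\Sigma\ge(1-\eta^2)k'\ge(1+\tfrac52\eta)K.$$

So the last three terms of the minimum in $F_1$ are at least $DA\ge V^\circ-\hat Q$. Thus $F_1=V^\circ-\hat Q-\tau A$, and (5) completes the proof. ∎

**Lemma 9 (A good choice is carried out).** Suppose the sample is accurate, and the selections satisfy $F_1>0$ and $F_2(\pi)\ge-\eta A(K)$. Then $W\ge F_1$ with probability $1-O(\tau)$ over Step (3).

*Proof.* Write $A=A(K)$. All four terms of the minimum in $F_1$ are positive.

*Sellers.* Since $\hat Q\le\hat P\le R^\circ\le DA$, accuracy gives $P\le\hat P+O(\eta)A$ and $Q\le\hat Q+O(\eta)A$. Since $\hat\Sigma>(1+2\eta)K$, it also gives

$$\Sigma'=\Sigma-\eta\hat\Sigma\ge(1-\eta-\eta^2)\hat\Sigma\ge(1+\eta/2)K.$$

As $\eta K/2\ge z_0$, the supply test passes.

*Buyers.* Consider a large cluster with $\varphi_H>0$. By accuracy, its loads are at most $(1-2\eta)w$ and $\Gamma_H\le4\eta Kw$. It is opened, because $\eta w\ge z_0$. Its accepting buyers outside the sample have total bid $V_H-\eta\hat V_H\ge\hat V_H-O(\eta)K$. Likewise their total price is at least $\hat R_H-O(\eta)K$. The corresponding errors for all small clusters together are $O(\eta)A$.

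By Lemma 7(b), the clusters with $\varphi_H>0$ lose $O(\eta)A$ buyers to blanking in expectation. By Markov's inequality, they lose at most $\tau^4A$ with probability $1-O(\tau)$. Clusters with $\varphi_H=0$ add nothing to $\tilde V$ or $\tilde R$, and their actual contributions are nonnegative. So the tentative winners have total bid at least $V^\circ-O(\tau^4)A$ and total price at least $R^\circ-O(\tau^4)A$.

It follows that $R'-P'\ge\tau^3A/2$. The input of the budget test is at least $\tau^3K/(6D)\ge z_0$, so that test passes. Finally, $W\ge V^\circ-\hat Q-O(\tau^4)A\ge F_1$. ∎

*Proof of Theorem 3.* Fix clusters with $b(S_0)\ge b(S^*)/2$. We show that $W\ge W_0-(c_1+1)\tau A^*$ with probability $1-O(\tau)$. If the right side is not positive, this follows from $W\ge0$, so assume that it is positive.

By Lemmas 1 and 3, with probability at least $1-\tau$ the first selection misses the maximum score by at most

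$$O'\Big(\frac{A(K_0)\ln n}{\epsilon K_0}\Big)\le\tau A(K_0)\le\tau A^*.$$

There are $n^{O'(A(K)/K)}$ plans. So with probability at least $1-\tau$ the second selection misses its maximum by at most $O'(A(K)\ln n/(\epsilon K))\le\eta A(K)$.

Suppose both bounds hold and the sample is accurate. Lemma 8 gives $F_1\ge W_0-(c_1+1)\tau A^*>0$. In particular $\max_\pi F_2>0$, so Lemma 9 applies and gives the assertion.

Since $W\ge0$, $W_0\le a^*$ and $A^*\le2a^*$, the conditional expected welfare is at least $W_0-O(\tau)a^*$. Over the choice of clusters, $\mathbb E[W_0]\ge\mathrm{OPT}-\gamma a^*/4$. By Markov's inequality, $b(S_0)<b(S^*)/2$ has probability at most $\gamma/2$. Therefore

$$\mathbb E[W]\ge\mathrm{OPT}-\big(3\gamma/4+O(\tau)\big)a^*\ge\mathrm{OPT}-\gamma a^*. \qquad∎$$

## V. Limits to Improvement

### A. Rings Force a Constant Loss

**Theorem 4.** Fix $d\ge2$, $\epsilon\ge0$ and $\delta<1$, and let $t$ be sufficiently large. Consider markets with conflict graph $\mathrm{Ring}(d,t)$ and $t$ sellers.

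(a) Every mechanism that is truthful, individually rational and budget balanced in expectation has loss at least $2^{-d}t/48$ on some profile with $k^*\ge2^{-d}t$.

(b) Every $(\epsilon,\delta)$-jointly private allocation algorithm has loss at least $e^{-\epsilon}(1-\delta)2^{-d}t/(16d)$ on some profile with $k^*\ge2^{-d}t$.

*Proof.* Consecutive members of an independent set are at least $t$ apart on the cycle. So independent sets have size at most $d$, with equality only for the $t$ *teams* $\{(r,a):r\in\mathbb Z_d\}$.

Let every seller have cost $q=d-5/8$. Let each buyer independently be *high* (value 1) or *low* (value $1/2$) with equal probability. Call a team *good* if it has at most one low member. A channel used by a good team yields welfare $5/8$ or $1/8$. Any other purchased channel yields at most $-3/8$, and we call it *bad*. The optimum serves exactly the good teams. Hence

$$\mathrm{OPT}-W\ge\tfrac18\,\#\{\text{good teams not served on a common channel}\}+\tfrac38\,\#\{\text{bad channels}\}. \tag{7}$$

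(a) Fix a buyer. Let $x_h,x_l$ be her winning probabilities when high and low, and let $p_h,p_l$ be her expected payments. Individual rationality gives $p_l\le x_l/2$. Truthfulness gives $p_h\le x_h-x_l+p_l$. So her expected payment $(p_h+p_l)/2$ is at most $x_h/2$, the probability that she is high and wins.

Sellers receive at least $q$ per channel in expectation. Budget balance therefore makes the expected number of high winners at least $q\,\mathbb E|T|$. The number of high users of a channel, minus $q$, is $5/8$ for an all-high team and at most $-3/8$ otherwise. In expectation there are $2^{-d}t$ all-high teams. So at most $\frac53 2^{-d}t$ other channels are purchased in expectation.

In expectation $d\,2^{-d}t$ teams have exactly one low member. By (7), the average loss is at least $\frac18(d-\frac53)2^{-d}t\ge2^{-d}t/24$.

(b) In each team, fix two members $i$ and $j$. Let $x_1$ be the probability that $i$ wins, given that she is the team's only low member. Let $x_2$ be that probability, given that $i$ and $j$ are its only low members. The privacy of $j$ gives $x_1\le e^\epsilon x_2+\delta$. Hence $1-x_1+x_2\ge e^{-\epsilon}(1-\delta)$.

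If $i$ loses in the first case, a good team is not served. If she wins in the second, she uses a bad channel, which has at most $d$ users. Each case has probability $2^{-d}$. By (7), the average loss is at least $e^{-\epsilon}(1-\delta)2^{-d}t/(8d)$.

Finally, $k^*$ is binomial with mean $(d+1)2^{-d}t$, and the loss never exceeds $(d+1)t$. So profiles with $k^*<2^{-d}t$ contribute $o(t)$ to either average. ∎

Bid-independent grouping can create this obstruction where there was none. Take two distant towns, each with $t$ mutually conflicting buyers. If buyers are paired across the towns in advance, and only partners may share a channel, the market becomes $\mathrm{Ring}(2,t)$.

### B. The Dichotomy

Call a mechanism *weakly $\gamma$-efficient* on $\mathcal G$ if its loss is at most $\gamma a^*$ whenever $G\in\mathcal G$, $n$ is sufficiently large, and $k^*\ge\gamma n$.

**Theorem 5.** For a hereditary growth-bounded class $\mathcal G$, the following are equivalent.

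1. $\mathcal G$ is ring-free.
2. For every $\gamma>0$, some mechanism that is truthful, individually rational and budget balanced in expectation is weakly $\gamma$-efficient.
3. There are $\epsilon>0$ and $\delta<1$ such that, for every $\gamma>0$, some $(\epsilon,\delta)$-jointly private algorithm is weakly $\gamma$-efficient.
4. For all $\gamma,\epsilon,\delta\in(0,1]$, one polynomial-time mechanism has all the properties in Theorems 1–3.

*Proof.* Section IV shows that 1 implies 4. Taking $\epsilon=1$ and $\delta=1/2$ shows that 4 implies 2 and 3. If 1 fails, then for some $d$ the class contains $\mathrm{Ring}(d,t)$ for every $t$. In Theorem 4 we have $n=(d+1)t$ and $a^*\le dt$. So 2 and 3 fail for small $\gamma$. ∎

### C. The Required Market Thickness

The following is a standard group-privacy argument.

**Proposition 1.** Let $k$ mutually conflicting buyers bid 1, let $k$ sellers quote 0, and let any further sellers quote 2. If an $(\epsilon,\delta)$-jointly private, ex post individually rational and budget-balanced mechanism has $\mathbb E[W]\ge k/2$, then $k\ge\epsilon^{-1}\ln(\epsilon/(2\delta))$.

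*Proof.* Raise the $k$ zero quotations to 2, one at a time. In the last profile no buyer can win, since $W\ge0$. Applying privacy $k$ times, some buyer wins in the first profile with probability at most $\delta(e^{k\epsilon}-1)/(e^\epsilon-1)\le\delta e^{k\epsilon}/\epsilon$. This must be at least $1/2$. ∎

Thus, for fixed $\epsilon$, fixed $\gamma\le1/2$ and $\delta=1/n$, the logarithmic thickness in Theorem 3 has the right order on any such class that contains all cliques.

## VI. Application to Geometric Models

For buyers on a line with a common interference distance, the conflict graphs are unit interval graphs. They are growth-bounded and have no induced cycle $\mathrm{Ring}(d,2)=C_{2d}$. So Theorem 3 applies against the exact optimum.

In the plane, let $G_\rho$ join buyers at distance at most $\rho$, as in the experiments of [3]. For $\sigma\in(0,1]$, tile the plane with squares of side $\sigma\rho/3$. Let $G'$ join two buyers if their squares are at distance at most $\rho$. Then $G_\rho\subseteq G'\subseteq G_{(1+\sigma)\rho}$.

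**Corollary 1.** (a) All four statements of Theorem 5 fail for the class of graphs $G_\rho$.

(b) BPA run on $G'$ is feasible for $G_\rho$ and has the properties in Theorems 1 and 2. Let $k^*$ and $a^*$ refer to $G'$. If $k^*\ge C(\sigma,\gamma)(\epsilon^{-1}\ln n+\epsilon^{-2}\ln(2/\delta))$, then

$$\mathbb E[W]\ge\mathrm{OPT}(G_{(1+\sigma)\rho})-\gamma a^*.$$

*Proof.* Both classes are hereditary, and both are growth-bounded by an area argument.

(a) Space $dt$ buyers evenly on a circle. Choose its radius so that chords of $t-1$ steps are shorter than $\rho$ and chords of $t$ steps are longer. The conflict graph is $\mathrm{Ring}(d,t)$.

(b) Buyers in one square have the same closed neighborhood in $G'$, while no two vertices of a ring do. So an induced ring uses at most one buyer per square, and its degree $2t-2$ is at most a constant times $\sigma^{-2}$. The class of graphs $G'$ is therefore ring-free. Apply Theorem 3, and use $\mathrm{OPT}(G')\ge\mathrm{OPT}(G_{(1+\sigma)\rho})$. ∎

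## VII. Conclusions

On hereditary growth-bounded classes of conflict graphs, joint privacy and the economic requirements of a double auction obstruct asymptotic efficiency in exactly the same cases. Either the class has arbitrarily wide rings of one length and each requirement costs a constant fraction of the welfare, or one auction meets all of them with arbitrarily small loss in thick markets. We leave open whether the constants can be made practical, whether the factor $\epsilon^{-2}$ is needed, and what the obstructions are without bounded growth.
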